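# The Sample Complexity of Bounded Bandits with a Higher-Order Concave Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is concave of order $k$ if its $k$-th divided differences are nonpositive. Ordinary concavity is the case $k=2$. We consider 1-subgaussian arms indexed by an arbitrary compact set of $n\le\infty$ real numbers, whose expectations lie in $[0,1]$ and are concave of a known order $k\ge2$. For $n\ge 2$, $\varepsilon\le1/20$ and $\delta\le1/10$, we prove that the optimal $(\varepsilon,\delta)$-PAC sample complexity is $\Theta(\min\{n,k\}\,\varepsilon^{-2}\log(1/\delta))$, with universal constants. For a known horizon $T$ we also obtain regret $\mathcal O(\sqrt{kT\log k})$. Functions of this kind cross each polynomial of degree less than $k$ at most $k$ times. If one more crossing is allowed, the sample complexity becomes linear in $n$.

# 1 Introduction

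## 1.1 Overview of Known Results

In a stochastic bandit problem, a learner draws noisy rewards from a set of arms in order to find a good one. If nothing links the $n$ arms, Median Elimination finds an $\varepsilon$-optimal arm with probability $1-\delta$ from $\mathcal O(n\varepsilon^{-2}\log(1/\delta))$ samples [2], and this is optimal [3].

Szögi [1], motivated by pricing, studies arms on a line whose expectations are concave. For an $L$-Lipschitz concave function on $[0,1]$, the algorithm of [1] has sample complexity

$$\mathcal O\left(\frac1{\varepsilon^2}\left(\log^2\frac L\varepsilon+\log\frac L\varepsilon\,\log\frac1\delta\right)\right).$$

For $n$ equally spaced arms the same bound holds with $n$ in place of $L/\varepsilon$. The central observation [1, Lemma 13] is that nearly equal values at three points leave a concave function no room for a hidden peak.

Carpentier, Rouyer, Tsybakov and Akhavan [4] treat concave functions from $[0,1]$ to $[0,1]$. They obtain the optimal expected optimization error, and their high-probability bound corresponds to $\mathcal O(\varepsilon^{-2}\log(1/\delta)(\log\log(1/\delta))^4)$ samples. For the cumulative regret, the bounds of [5, 6] are $\sqrt T$ times logarithmic factors.

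Concavity is a sign condition on the second derivative. The same condition on the $k$-th derivative is classical in approximation theory [7], and related constraints are used in statistics [8]. In pricing, order three says that the *marginal* profit is concave, which allows returns to increase before they diminish.

A concave function of order $k$ can have about $k/2$ local maxima, so comparing two arms no longer shows on which side the optimum lies. The class contains all polynomials of degree less than $k$, but it is infinite-dimensional, so it is not a linear bandit in the sense of [9]. Smoothness of order $k$ alone gives a rate of about $\varepsilon^{-2-1/k}$ [10].

## 1.2 Contributions of the Paper

We determine how far the concave results of [1] can be improved for bounded expectations, both in the rate and in the order of concavity. Suppose that the arms form a compact subset of $\mathbb R$ and are 1-subgaussian, and that their expectations lie in $[0,1]$ and are concave of a known order $k\ge2$.

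- For every such set of $n\ge2$ arms, and for $\varepsilon\le 1/20$, $\delta\le1/10$, the optimal sample complexity is
$$\Theta\left(\frac{\min\{n,k\}}{\varepsilon^2}\log\frac1\delta\right).$$
So the whole class is no harder than the polynomials it contains. No Lipschitz constant is needed. For $k=2$ this removes the remaining iterated logarithm of [4]. I know of no earlier bandit bounds for these classes when $k\ge3$.

- For a known horizon $T$ the regret is $\mathcal O(\sqrt{kT\log k})$, and $\Omega(\sqrt{kT})$ is necessary when $n,T\ge k$. In particular, the minimax regret in the concave case is $\Theta(\sqrt T)$.

- The structure cannot be relaxed by a single crossing. Concavity of order $k$ allows $k$ crossings with each polynomial of degree less than $k$. If $k+1$ are allowed, no algorithm improves on Median Elimination by more than a constant factor.

If the expectations only lie in an interval of known length $B\ge1$, we obtain $\mathcal O(k\varepsilon^{-2}\log(k/\delta)+k\log^2B)$. In the Lipschitz setting of [1], with $L\ge 1$, this is $\mathcal O(\varepsilon^{-2}\log(1/\delta)+\log^2L)$.

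The main tool is Theorem 2, which replaces the three-point observation. It cuts any set of arms into $\mathcal O(k)$ cells, independently of the unknown function, so that the function is almost monotone on each cell.

Several ingredients come from earlier work. Comparison with an equioscillating polynomial is a classical route to Bernstein's inequality [11], and small sets that control the maximum of a polynomial go back to [12]. Shrinking the range of the function in rounds, with summable losses, is the scheme of [4]. The penalty rule in Section 5 is Wald's one-sided test, used in the spirit of bandits with a known optimal mean [13]. The lower bounds combine the standard change of measure [3, 14] with an argument from optimal design [15].

# 2 Definitions

The set of arms is denoted by $\mathcal A$, the expectation of arm $x$ by $f(x)$, and $f^*=\sup_{\mathcal A}f$. Arm $x$ is *$\varepsilon$-optimal* if $f(x)\ge f^*-\varepsilon$. For $E\subset\mathcal A$ we write $\operatorname{osc}_Ef=\sup_Ef-\inf_Ef$.

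**Definition 1.** An algorithm, possibly randomized, is *$(\varepsilon,\delta)$-PAC* for a class of bandits if on each of them it stops and, with probability at least $1-\delta$, returns an $\varepsilon$-optimal arm. Its *sample complexity* is the largest number of samples it can use.

The *regret* of playing $A_1,\dots,A_T$ is $R_T=\mathbb E\sum_{s\le T}(f^*-f(A_s))$.

**Definition 2.** The function $f$ is *concave of order $k$* if for every set $Z$ of $k+1$ arms
$$f[Z]:=\sum_{u\in Z}\frac{f(u)}{\prod_{u'\in Z\setminus\{u\}}(u-u')}\le0 .$$

For a smooth function on an interval this means $f^{(k)}\le0$. The divided difference $f[Z]$ vanishes when $f$ is a polynomial of degree less than $k$.

We use the following assumptions.

**Assumption 1.** $\mathcal A\subset\mathbb R$ is a known compact set with $n$ elements, $2\le n\le\infty$.

**Assumption 2.** For a known $k\ge2$, either $f$ or $-f$ is concave of order $k$. The learner need not know which.

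**Assumption 3.** The arms are 1-subgaussian.

**Assumption 4.** The values of $f$ lie in $[0,1]$.

Unless stated otherwise, all hidden constants are universal. The main result is the following.

**Theorem 1.** *Let $0<\varepsilon\le1/20$ and $0<\delta\le1/10$. Under Assumptions 1–4, the smallest sample complexity of an $(\varepsilon,\delta)$-PAC algorithm is*
$$\Theta\left(\frac{\min\{n,k\}}{\varepsilon^2}\log\frac1\delta\right).$$

The upper bound is proved in Sections 3–5 and the lower bound in Section 6.

# 3 Dividing the Arms into Cells

This section is deterministic. Fix a nonempty compact set $E\subset\mathcal A$ and a positive integer $N$.

## 3.1 Construction

If $|E|\le k$, the *$N$-cells* of $E$ are its singletons.

Otherwise, Statement 1 of the Appendix gives a polynomial $P$ of degree $k-1$ and arms $t_1<\dots<t_k$ in $E$ such that
$$|P|\le1\text{ on }E,\qquad P(t_i)=(-1)^{k-i}.$$
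Thus $P$ has $k-1$ simple real zeros. They divide the line into $k$ open intervals, which we call *lobes*, and each lobe contains exactly one $t_i$. The line is also the union of $k-1$ closed intervals on which $P$ is strictly monotone.

Divide $[-1,1]$ into 512 closed intervals of length $1/256$, and take their preimages in each interval of monotonicity. This gives at most $512k$ compact intervals that cover $E$. We call them *blocks*.

Cut each block $I$ at the points that divide $I$ into $N$ equal parts, and also at the points whose images divide $P(I)$ into $N$ equal parts. The nonempty intersections of the resulting closed pieces with $E$ are the *$N$-cells*.

The smallest and largest arms of a cell are its *ends*. The set of all ends is the *$N$-net* of $E$. The construction has two immediate properties:

- There are at most $1024kN$ cells, so the net has at most $2048kN$ arms.
- For every positive integer $r$, each $N$-cell is a union of at most $2r$ of the $Nr$-cells.

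## 3.2 Almost Monotonicity

**Theorem 2.** *Let $x<y<z$ belong to one $N$-cell of $E$. There is a finitely supported probability distribution $\lambda$ on $E$, not depending on $f$, such that every $f$ satisfying Assumption 2 obeys*
$$\min\{f(x),f(z)\}-D\le f(y)\le\max\{f(x),f(z)\}+D,$$
*where*
$$D=\frac2N\sum_u\lambda(u)\,|f(y)-f(u)|\le\frac2N\operatorname{osc}_Ef .$$
*In particular, the best arm of the $N$-net has expectation at least $\sup_Ef-\frac2N\operatorname{osc}_Ef$.*

The proof rests on two lemmas. The first gives a polynomial that is small on the cell but oscillates fully elsewhere.

**Lemma 1.** *For $x,y,z$ as in Theorem 2, there are an index $j$ and a polynomial $Q$ of degree less than $k$ such that*

1. *$t_i<x$ for $i<j$, and $t_i>z$ for $i>j$;*
2. *$(-1)^{i-j}Q(t_i)\ge1$ for $i\ne j$;*
3. *$Q(y)=0$ and $|Q(x)|,|Q(z)|\le1/N$.*

*Proof.* Let $I$ be the block from which the cell was cut. We will use that $(-1)^{i-j}P(t_j)=P(t_i)$.

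Suppose first that $|P(y)|\le1/2$. Then $|P|<1$ on $I$, so $I$ contains no $t_i$. Let $j$ be the largest index with $t_j<x$, or $j=1$ if there is none, and set
$$Q(s)=2P(t_j)\,(P(s)-P(y)).$$
Property 1 holds by the choice of $j$. Property 2 follows from $2P(t_i)(P(t_i)-P(y))\ge1$. Property 3 holds because $P$ varies by at most $1/(256N)$ on the cell.

Now suppose that $|P(y)|>1/2$. Then $1/4\le|P|\le1$ on $I$, so $I$ lies in one lobe. Let $t_j$ be the point of this lobe, which gives property 1. Let $\zeta$ be a zero of $P$ nearest to $y$. It is an endpoint of the lobe. Put $\rho=|y-\zeta|$ and let $h$ be the length of $I$.

We first show that $h\le\rho/3$. On $I$, the function $\varphi=\log|P|$ satisfies
$$\varphi''(s)=-\sum_{P(\xi)=0}\frac1{(s-\xi)^2}\le-\frac1{(\rho+h)^2}.$$
Hence its value at the midpoint of $I$ exceeds the average of its endpoint values by at least $h^2/(8(\rho+h)^2)$. On the other hand, $\varphi$ is monotone on $I$ and varies by at most $4/256$, so this excess is at most $1/128$. Therefore $h/(\rho+h)\le1/4$, as claimed.

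Define the polynomial
$$Q(s)=2P(t_j)\,P(s)\,\frac{s-y}{s-\zeta}.$$
For $s\in\{x,z\}$ we have $|s-y|\le h/N$ and $|s-\zeta|\ge\rho-h\ge2h$, which gives property 3. For $i\ne j$, the points $y$ and $\zeta$ lie on the same side of $t_i$, and $|t_i-y|\ge\rho$. So
$$\frac{t_i-y}{t_i-\zeta}\ge\frac{|t_i-y|}{|t_i-y|+\rho}\ge\frac12,$$
which gives property 2. □

**Lemma 2.** *Let $U$ be a set of $k+2$ arms, and let $\sigma:U\to\{-1,1\}$ alternate along $U$. There are nonnegative weights $d_1,d_2$ on $U$, with $d_1$ vanishing only at $\max U$ and $d_2$ only at $\min U$, such that the functionals*
$$L_r(g)=\sum_{u\in U}\sigma(u)d_r(u)g(u),\qquad r=1,2,$$
*vanish on polynomials of degree less than $k$. Moreover, $\min\{L_1(g),L_2(g)\}\le0$ whenever $g$ satisfies Assumption 2.*

*Proof.* Let $Z_1=U\setminus\{\max U\}$ and $Z_2=U\setminus\{\min U\}$. Let $d_r$ consist of the absolute values of the coefficients in $g[Z_r]$. These coefficients alternate in sign and the last one is positive, so $L_r(g)=\sigma(\max Z_r)\,g[Z_r]$. Since $\sigma(\max Z_1)=-\sigma(\max Z_2)$, Assumption 2 gives $L_1(g)L_2(g)\le0$. □

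*Proof of Theorem 2.* Take $j$ and $Q$ from Lemma 1, and let $U=\{t_i:i\ne j\}\cup\{x,y,z\}$. The signs
$$\sigma(t_i)=(-1)^{i-j},\qquad\sigma(x)=\sigma(z)=1,\qquad\sigma(y)=-1$$
alternate along $U$, so Lemma 2 applies. Put $a_r=d_r(x)+d_r(z)>0$. From $L_r(Q)=0$ we get
$$\sum_{i\ne j}d_r(t_i)\le\sum_{i\ne j}\sigma(t_i)d_r(t_i)Q(t_i)=-d_r(x)Q(x)-d_r(z)Q(z)\le\frac{a_r}N.$$
The weights $d_1(t_i)/a_1+d_2(t_i)/a_2$, for $i\neq j$, therefore have total mass in $(0,2/N]$. Let $\lambda$ be their normalization.

The function $g=f(y)-f$ satisfies Assumption 2 and $g(y)=0$. Choose $r$ with $L_r(g)\le0$. Then
$$a_r\min\{g(x),g(z)\}\le d_r(x)g(x)+d_r(z)g(z)\le\sum_{i\ne j}d_r(t_i)\,|g(t_i)|.$$
Dividing by $a_r$ gives $f(y)-\max\{f(x),f(z)\}\le D$. The lower bound on $f(y)$ follows by applying this to $-f$. The last claim holds because every arm of $E$ is either in the net or strictly between the ends of a cell. □

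# 4 The Case of High Confidence

In this section we give an algorithm that is optimal when $\delta\le1/k$. Each round halves the oscillation of $f$ on the remaining arms. The rounds are numbered backwards.

## 4.1 Algorithm and Sample Complexity

**Algorithm 1**

**Input:** $\varepsilon$, $\delta$, and a bound $B\ge1$ on $\operatorname{osc}_{\mathcal A}f$

Set $E=\mathcal A$ and $J=\lceil\log_2(2B/\varepsilon)\rceil$. For $\ell=J,J-1,\dots,1$ do the following.

1. Set $\eta_\ell=2^{\ell-1}\varepsilon$, $\gamma=\eta_\ell/16$ and $M_\ell=2^{15}k(2\ell+4)$. To *estimate* an arm, average $n_\ell=\lceil2\gamma^{-2}\log(2M_\ell4^\ell/\delta)\rceil$ fresh samples.
2. Write each 32-cell of $E$ as a union of at most $2\cdot4^\ell$ of the $(32\cdot4^\ell)$-cells. Their ends, in increasing order, form the *list* of this 32-cell.
3. Estimate the first and last arm of every list, and let $v$ be the largest estimate. In this round, an estimated arm is *high* if its estimate is at least $v-3\gamma$, and *low* otherwise.
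4. Treat each list separately. If both ends are high, keep all of it. If both are low, keep none of it. Otherwise, bisect the list, always retaining one high and one low end, until these two arms are adjacent. Keep the arms from the original high end to the final high arm.
5. Replace $E$ by the set of kept arms.

**Return** any arm of $E$.

The set $E$ never becomes empty, because the arm that attains $v$ is kept.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Under Assumptions 1–3, if $\operatorname{osc}_{\mathcal A}f\le B$, then Algorithm 1 is $(\varepsilon,\delta)$-PAC, and its sample complexity is*
$$\mathcal O\left(\frac k{\varepsilon^2}\log\frac k\delta+k\log^2B\right).$$

We call a round *accurate* if all of its estimates have error at most $\gamma$.

**Lemma 3.** *Round $\ell$ makes at most $M_\ell$ estimates. Given the past, it is accurate with probability at least $1-\delta4^{-\ell}$.*

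*Proof.* There are at most $2^{15}k$ lists, each with at most $4^{\ell+1}$ arms. A list needs two estimates for its ends and at most $2\ell+2$ for the bisection. By Statement 2, each estimate fails with conditional probability at most $\delta4^{-\ell}/M_\ell$. □

**Lemma 4.** *Suppose that round $\ell$ starts with $\operatorname{osc}_Ef\le\eta_\ell$ and is accurate. Then the new set $E'$ satisfies*
$$\operatorname{osc}_{E'}f\le\frac{\eta_\ell}2,\qquad\max_{E'}f\ge\sup_Ef-\frac{\varepsilon}{32\cdot2^\ell}.$$

*Proof.* Let $F$ be the largest expectation on the lists. The finer cells used in step 2 cover $E$, so Theorem 2 gives
$$F\ge\sup_Ef-\gamma4^{-\ell}=\sup_Ef-\frac{\varepsilon}{32\cdot2^\ell}.$$

Inside a list, Theorem 2 holds with $D\le\gamma$. So an end of some list has expectation at least $F-\gamma$, and $F-2\gamma\le v\le F+\gamma$. It follows that low arms have expectation less than $F-\gamma$, and high arms have expectation at least $F-6\gamma$.

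An arm discarded from a list is low or lies between two low arms, so its expectation is less than $F$. Hence $\max_{E'}f=F$. A kept arm is high or lies between two high arms, so its expectation is at least $F-7\gamma\ge F-\eta_\ell/2$. □

*Proof of Theorem 3.* By Lemma 3, all rounds are accurate with probability at least $1-\delta$. Since $\eta_J\ge B$, Lemma 4 then applies in every round. The best expectation drops by at most $\varepsilon/32$ in total, and the final oscillation is at most $\varepsilon/2$. So the returned arm is $\varepsilon$-optimal.

The number of samples is always at most
$$\sum_{\ell=1}^JM_\ell n_\ell=\mathcal O\left(kJ^2+\frac k{\varepsilon^2}\sum_{\ell\ge1}\frac{\ell\,(\ell+\log(k/\delta))}{4^\ell}\right),$$
and $J^2=\mathcal O(\log^2B+\varepsilon^{-2})$. □

## 4.2 Bounding the Regret

**Theorem 4.** *Under Assumptions 1–4, for every horizon $T$ there is an algorithm with $R_T=\mathcal O(\sqrt{kT\log k})$.*

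*Proof.* We may assume that $T\ge k\log k$, since $R_T\le T$. Run Algorithm 1 with $B=1$, $\delta=1/2$ and $\varepsilon=\sqrt{k\log k/T}$. If it stops before the horizon, play its output from then on.

If the rounds before round $\ell$ were accurate, then by Lemma 4 every arm present at the start of round $\ell$ is $2\eta_\ell$-optimal. No other arm is played afterwards, even if a later estimate fails. Splitting according to the first inaccurate round gives
$$R_T\le\varepsilon T+\sum_{\ell=1}^J2\eta_\ell\left(M_\ell n_\ell+4^{-\ell}T\right).$$
Since $\eta_\ell<2$, we have $M_\ell n_\ell=\mathcal O(k\ell(\ell+\log k)/\eta_\ell^2)$. The right-hand side is therefore $\mathcal O(\varepsilon T+k\log k/\varepsilon)$. □

# 5 The Case of Constant Confidence

In this section we remove the factor $\log k$ from Theorem 3, under Assumptions 1–4.

Without a union bound over the cells, some poor arms survive each round, so the oscillation need not decrease. However, Theorem 2 only requires the arms in the support of $\lambda$ to be good *on average*. The difficulty is that $\lambda$ depends on the surviving set, and it may concentrate on the arms that survived by mistake. We therefore sample from these distributions, remove the arms that perform badly, and recompute the cells after every removal.

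## 5.1 Algorithm

Fix $N$. For a finite set $S$ of arms, let $W(S)$ be the set of its arms outside its $N$-net. For $y\in W(S)$, fix a cell of $S$ that contains $y$. Let $\lambda_y^S$ be the distribution given by Theorem 2 for $y$ and the two ends of this cell.

**Algorithm 2**

**Input:** a finite set $E$, $\eta\in(0,2]$, $p\in(0,1/2]$, and $N$

Set $b=\eta^{-1}\log(1/p)$ and $m=\lceil|E|(4\log(1/p)+10)/\eta^2\rceil$.

1. Run Median Elimination on $E$ with parameters $(\eta/2,p/2)$. Sample its output $\lceil32\eta^{-2}\log(4/p)\rceil$ times, and let $v$ be the sample mean minus $\eta/4$.
2. Set $S=E$ and give every arm penalty 0. Draw $\nu$ uniformly from $\{0,\dots,m-1\}$. Repeat the following $\nu$ times, doing nothing when $W(S)$ is empty.
   - Draw $y$ uniformly from $W(S)$, and then draw $u$ from $\lambda_y^S$.
   - Sample $u$ once. If the reward is $X$, add $v-\eta-X$ to the penalty of $u$.
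   - If this penalty now exceeds $b$, remove $u$ from $S$.
3. For each $y\in W(S)$, let $\hat\mu_y$ be the average of $\lceil3\eta^{-2}\log(2/p)\rceil$ rewards, each from an arm drawn independently from $\lambda_y^S$.

**Return** the set $E'$ consisting of the $N$-net of $S$ and those $y\in W(S)$ with $\hat\mu_y<v-(5/p+1)\eta$.

## 5.2 Sample Complexity

**Theorem 5.** *Under Assumptions 1–4, for $0<\varepsilon\le1$ there is an $(\varepsilon,1/2)$-PAC algorithm with sample complexity $\mathcal O(k/\varepsilon^2)$.*

We first analyze one call of Algorithm 2. Fix a best arm $y^*$ of $E$, and write
$$F=f(y^*),\qquad G(u)=F-f(u),\qquad \bar G_S(y)=\sum_u\lambda_y^S(u)\,G(u).$$
Let $\Gamma(S)$ be the average of $\bar G_S(y)$ over $y\in W(S)$, with $\Gamma(S)=0$ if $W(S)$ is empty.

**Lemma 5.** *Condition on a value of $v$ in $[F-\eta,F]$. Then step 2 removes $y^*$ with probability at most $p$, and its final set satisfies $\mathbb E\,\Gamma(S)\le5\eta$.*

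*Proof.* Imagine that step 2 runs for $m$ iterations and that the set is read off at the independent time $\nu$. Draw the sequence of rewards of each arm in advance.

The penalty increments of $y^*$ are 1-subgaussian with mean at most $-\eta$. By Statement 3, their partial sums ever exceed $b$ with probability at most $e^{-2\eta b}\le p$.

Consider an arm $u$ with $G=G(u)>4\eta$. Its increments have mean at least $G-2\eta\ge G/2$. It is sampled more than $t$ times only if its first $t$ increments sum to at most $b$. For $t\ge4b/G$, Statement 2 bounds the probability of this by $e^{-tG^2/32}$. So the number $\tau_u$ of its samples satisfies
$$G\,\mathbb E\tau_u\le G\left(\frac{4b}G+1+\frac{32}{G^2}\right)\le4b+\frac{10}\eta,$$
where we used $4\eta<G\le1$ and $\eta\le2$.

Let $S_s$ be the set after $s$ iterations. Given the past, the expected value of $G$ at the arm sampled next is $\Gamma(S_s)$. Therefore
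$$\sum_{s=0}^{m-1}\mathbb E\,\Gamma(S_s)\le4\eta m+|E|\left(4b+\frac{10}\eta\right)\le5\eta m.$$
Dividing by $m$ proves the second claim. □

**Lemma 6.** *Algorithm 2 always uses $\mathcal O(|E|\eta^{-2}\log(1/p))$ samples. With probability at least $1-15p$,*
$$|E'|\le2048kN+\frac{|E|}6\qquad\text{and}\qquad\max_{E'}f\ge F-\frac{14\eta}{pN}.$$

*Proof.* The bound on the number of samples follows from Statement 4 and the choice of $m$. By Statements 2 and 4, we have $v\in[F-\eta,F]$ with probability at least $1-p$. Condition on such a value.

In step 3, each reward used for $y$ has mean $F-\bar G_S(y)$. It is $\sqrt{5/4}$-subgaussian, because $f$ takes values in $[0,1]$. So, given $S$, each $\hat\mu_y$ has error greater than $\eta$ with probability at most $p$.

If $y\in W(S)$ is kept and its error is at most $\eta$, then $\bar G_S(y)>5\eta/p$. The number of arms with this last property is at most $|E|\,\Gamma(S)\,p/(5\eta)$. By Lemma 5, the expected number of kept arms of $W(S)$ is thus at most $2p|E|$. By Markov's inequality, it exceeds $|E|/6$ with probability at most $12p$.

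Except with probability $2p$, the arm $y^*$ survives step 2 and its estimate, if one is made, has error at most $\eta$. If $y^*$ is nevertheless dropped, then
$$\bar G_S(y^*)\le(5/p+3)\eta\le7\eta/p.$$
Since $|f(y^*)-f(u)|=G(u)$ on $S$, Theorem 2 shows that an end of its cell has expectation at least $F-14\eta/(pN)$. This end belongs to $E'$. The failure probabilities add up to at most $15p$. □

*Proof of Theorem 5.* Set
$$J=\lceil\log_2(2/\varepsilon)\rceil,\qquad\eta_\ell=2^{\ell-1}\varepsilon,\qquad p_\ell=\frac1{100\ell^2},\qquad N_\ell=10^5\cdot3^\ell.$$
Start with the $N_{J+1}$-net of $\mathcal A$. For $\ell=J,\dots,1$, apply Algorithm 2 to the current set with parameters $\eta_\ell,p_\ell,N_\ell$. If its output has more than $4096kN_\ell$ arms, stop and return an arbitrary arm. After the last round, run Median Elimination with parameters $(\varepsilon/2,1/4)$.

Round $\ell$ starts with at most $4096kN_{\ell+1}=6\cdot2048kN_\ell$ arms, and the last step involves $\mathcal O(k)$ arms. So the number of samples is always
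$$\mathcal O\left(\frac k{\varepsilon^2}\sum_{\ell\ge1}\left(\frac34\right)^\ell\log(100\ell^2)\right)=\mathcal O\left(\frac k{\varepsilon^2}\right).$$

With probability at least $1-15\sum_\ell p_\ell>3/4$, the conclusion of Lemma 6 holds in every round. In that case the algorithm does not stop early. By Theorem 2 and Lemma 6, the best expectation drops in total by at most
$$\frac2{N_{J+1}}+\sum_{\ell=1}^J\frac{14\eta_\ell}{p_\ell N_\ell}\le\frac\varepsilon{10^5}\left(1+700\sum_{\ell\ge1}\ell^2\left(\frac23\right)^\ell\right)<\frac\varepsilon2,$$
since the last series equals 30. The final step loses at most another $\varepsilon/2$, except with probability $1/4$. □

*Proof of the upper bound in Theorem 1.* If $n\le k$, use Median Elimination. If $n>k$ and $\delta\le1/k$, use Theorem 3 with $B=1$.

In the remaining case, run the algorithm of Theorem 5 independently $r=\lceil\log_2(2/\delta)\rceil$ times with accuracy $\varepsilon/2$. With probability at least $1-\delta/2$, one of the outputs is $\varepsilon/2$-optimal. Apply Median Elimination to the outputs with parameters $(\varepsilon/2,\delta/2)$. Since $\delta>1/k$, we have $r=\mathcal O(k)$, so both stages use $\mathcal O(k\varepsilon^{-2}\log(1/\delta))$ samples. □

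# 6 Lower Bounds

In this section the rewards are Gaussian with variance 1, and $0<\varepsilon\le1/20$, $0<\delta\le1/10$. We denote the number of samples by $\tau$ and the returned arm by $\hat x$. The symbols $\mathbb P_0$ and $\mathbb E_0$ refer to the constant function $f\equiv1/2$.

## 6.1 Lower Bound for Every Set of Arms

**Theorem 6.** *Let $\mathcal A$ satisfy Assumption 1, let $k\ge2$, and put $d=\min\{n,k\}$. Consider the polynomials of degree less than $k$ that map $\mathcal A$ into $[0,1]$. For a universal constant $c>0$:*

1. *Every $(\varepsilon,\delta)$-PAC algorithm for this class has $\mathbb E_0\tau\ge c\,d\,\varepsilon^{-2}\log(1/\delta)$.*
2. *For $T\ge d$, every algorithm has $R_T\ge c\sqrt{dT}$ on some member of this class.*

The next lemma shows that a polynomial peak can hide from any allocation of the samples. It is the easy direction of the Kiefer–Wolfowitz theorem [15].

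**Lemma 7.** *For any probability measures $w,o$ on $\mathcal A$, there is a polynomial $q$ of degree less than $d$ such that*
$$\max_{\mathcal A}q=\max_{\mathcal A}|q|=1,\qquad\int q^2\,\mathrm dw\le\frac8d,\qquad o(q<0.9)\ge\frac16.$$

*Proof.* Let $\pi=\frac34o+\frac18w+\frac18\pi_0$, where $\pi_0$ is uniform on $d$ distinct arms. Take a basis $q_1,\dots,q_d$ of the polynomials of degree less than $d$ that is orthonormal in $L^2(\pi)$. Put $K(x,y)=\sum_iq_i(x)q_i(y)$, and let $a$ maximize $K(x,x)$ on $\mathcal A$. Then $K(a,a)\ge\int K(x,x)\,\mathrm d\pi=d$.

Set $q=K(a,\cdot)/K(a,a)$. We have $q(a)=1$, and $|q|\le1$ on $\mathcal A$ by the Cauchy–Schwarz inequality. Also $\int q^2\,\mathrm d\pi=1/K(a,a)\le1/d$. This gives the bound for $w$, as well as $\int q^2\,\mathrm do\le4/(3d)\le2/3$. By Markov's inequality, $o(q\ge0.9)\le(2/3)/0.81<5/6$. □

*Proof of Theorem 6.* For the first claim we may assume that $\mathbb E_0\tau<\infty$. Let $o$ be the law of $\hat x$ under $\mathbb P_0$. Let $w$ be a probability measure such that, under $\mathbb P_0$, the expected number of samples from any Borel set $V$ is $w(V)\,\mathbb E_0\tau$.

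Take $q$ from Lemma 7 and let $f=1/2+10\varepsilon q$. The event $H=\{q(\hat x)<0.9\}$ has $\mathbb P_0(H)\ge1/6$. On $H$ the output is not $\varepsilon$-optimal for $f$, so $\mathbb P_f(H)\le\delta$. Statement 5 gives
$$c_0\log\frac1\delta\le50\varepsilon^2\,\mathbb E_0\tau\int q^2\,\mathrm dw\le\frac{400\,\varepsilon^2\,\mathbb E_0\tau}d.$$

For the second claim, let $\tau=T$ and let $\hat x$ be the arm played in a uniformly random round, so that $o=w$. Take $f=1/2+hq$ with $h=\frac12\sqrt{d/T}$. Statement 5 gives
$$\frac16\log\frac1{\mathbb P_f(H)}-\log2\le\frac{4h^2T}d=1.$$
So $\mathbb P_f(H)$ is bounded below by a positive constant, and $R_T\ge0.1\,hT\,\mathbb P_f(H)$. □

These polynomials satisfy Assumptions 2 and 4, so the proof of Theorem 1 is complete.

## 6.2 One More Crossing

We say that $f$ *crosses* a polynomial $q$ at least $r$ times if $f-q$ takes strictly alternating signs at $r+1$ increasing arms.

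Under Assumption 2, $f$ crosses each polynomial $q$ of degree less than $k$ at most $k$ times. Indeed, if the signs of $f-q$ alternated at $k+2$ arms, using them as $\sigma$ in Lemma 2 would make both $L_1(f)$ and $L_2(f)$ positive. The familiar single-spike example shows that this number cannot be increased.

**Theorem 7.** *Let $\mathcal A$ satisfy Assumption 1. Consider the measurable functions $\mathcal A\to[0,1]$ that cross each polynomial of degree less than $k$ at most $k+1$ times. If $n<\infty$, the optimal sample complexity for this class is $\Theta(n\varepsilon^{-2}\log(1/\delta))$. If $n=\infty$, every $(\varepsilon,\delta)$-PAC algorithm has $\mathbb E_0\tau=\infty$.*

*Proof.* A constant crosses a polynomial of degree less than $k$ at most $k-1$ times, and changing one value adds at most two crossings. So the class contains $f_a=1/2+2\varepsilon\mathbb I_{\{a\}}$ for every arm $a$.

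Suppose that $\mathbb E_0\tau<\infty$, and define $w$ and $o$ as in the proof of Theorem 6. Among any $m\ge2$ arms there is an arm $a$ with $\frac34o(\{a\})+\frac14w(\{a\})\le1/m$. The event $\{\hat x\ne a\}$ has probability at least $1/3$ under $\mathbb P_0$ and at most $\delta$ under $f_a$. Statement 5 gives
$$c_0\log\frac1\delta\le2\varepsilon^2\,w(\{a\})\,\mathbb E_0\tau\le\frac{8\varepsilon^2\,\mathbb E_0\tau}m.$$
Take $m=n$, or let $m\to\infty$ if $n=\infty$. For finite $n$, Median Elimination gives the matching upper bound. □

**Remark 1.** Unimodal functions cross each constant at most twice, so they satisfy the condition of Theorem 7 with $k=1$. The spikes above are themselves weakly unimodal. This explains why the unimodal algorithm of [1] needs a separation between neighboring arms, while the concave algorithms do not.

# 7 Conclusion

## 7.1 Contributions of the Paper

For bounded expectations on any compact set of real arms, concavity of order $k$ replaces $n$ by $\min\{n,k\}$ in the bound of Median Elimination, and only the constant factor can be improved further. The gain does not require a single peak. It comes from the limit on crossings with polynomials, and it disappears when that limit is raised by one.

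## 7.2 Future Directions

A factor $\sqrt{\log k}$ remains between the regret bounds of Theorems 4 and 6. I do not claim that the term $k\log^2B$ in Theorem 3 is optimal. Unlike the finite-arm algorithm of [1], the algorithms here need a bound on the range. Their constants were chosen for short proofs and would have to be reduced substantially for practical use.

# A Auxiliary Statements

**Statement 1.** *(Alternation theorem [16].) If $E\subset\mathbb R$ is compact and $|E|\ge k$, then the monic polynomial of degree $k-1$ with the least maximum norm on $E$ attains this norm, with alternating signs, at $k$ points of $E$.*

Dividing this polynomial by its norm gives the polynomial $P$ of Section 3.

**Statement 2.** *([9, Chapter 5].) The average of $t$ independent $\sigma$-subgaussian variables exceeds its mean by at least $a>0$ with probability at most $e^{-ta^2/(2\sigma^2)}$. The same holds for the lower tail. A variable with values in $[0,1]$ is $1/2$-subgaussian.*

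**Statement 3.** *Let $Y_1,Y_2,\dots$ be independent and 1-subgaussian, with means at most $-\eta<0$. Then for $b>0$,*
$$\mathbb P(\exists t:Y_1+\dots+Y_t>b)\le e^{-2\eta b}.$$

This is the maximal inequality for the nonnegative supermartingale $\exp(2\eta\sum_{s\le t}Y_s)$.

**Statement 4.** *(Median Elimination [2]; see also [1, Theorem 6].) For $m$ arms that are 1-subgaussian, $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity $\mathcal O(m\varepsilon^{-2}\log(1/\delta))$.*

**Statement 5.** *(Change of measure; see [14] and [9, Chapters 14–15].) Suppose that the rewards are Gaussian with variance 1 and that $\mathbb E_0\tau<\infty$. Let $H$ be an event determined when the algorithm stops, and put $\alpha=\mathbb P_0(H)$, $\beta=\mathbb P_f(H)$. Then*
$$\frac12\,\mathbb E_0\sum_{s\le\tau}\left(f(A_s)-\tfrac12\right)^2\ge\mathrm{kl}(\alpha,\beta)\ge\max\left\{\alpha\log\frac1\beta-\log2,\;2(\alpha-\beta)^2\right\},$$
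*where $\mathrm{kl}$ is the relative entropy of two Bernoulli distributions. In particular, if $\alpha\ge1/6$ and $\beta\le\delta\le1/10$, the left-hand side is at least $c_0\log(1/\delta)$ for a universal constant $c_0>0$.*
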